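# Exact and accelerated convergence of momentum-inspired factored gradient descent: a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained convergence proof for Momentum-Inspired Factored Gradient Descent (`MiFGD`), the state tomography algorithm of Kim, Kollias, Kalev, Wei and Kyrillidis. Their formal theorem needs a correction: a one-qubit example violates it, and no other step size yields its contraction factor. Keeping their isometry constant, initial radius and momentum, and using the step size of their algorithm, we prove linear convergence to the true state with no error floor. We also prove their informal acceleration theorem in a stronger form. For every restricted isometry constant below one, a suitable momentum makes the iteration count scale with the square root of the condition number. Both results follow from one lemma about a single gradient step.

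## 1 Introduction

Quantum state tomography (QST) estimates a density matrix from measurements. When the state has low rank, one can write it as $UU^\dagger$ and run gradient descent on the tall factor $U$. Kim et al. [1] add Nesterov's momentum to this scheme and call the result `MiFGD`. Their main theorem asserts accelerated linear convergence to a neighborhood of the state, with radius proportional to the momentum $\mu$. Its proof uses five supporting lemmata, three corollaries, two imported lemmata and a two-dimensional linear system.

The difficulty is that $U$ is determined only up to a unitary matrix, and consecutive iterates are closest to different optimal factors. The analysis in [1] pays for this mismatch at every step, which creates the $O(\mu)$ term. The proofs below never compare two optimal factors.

This paper makes three contributions.

- *i)* We show that the formal statement [1, Theorem 2] is **false as printed**, so it cannot be proved without a change (Proposition 1).
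- *ii)* We prove a corrected statement in which the only hypothesis changed is the step size, now the one that the algorithm of [1] prescribes. The contraction factor is the number $\xi$ of [1], and the error floor disappears. The printed inequality is also recovered, in a parameter range that is optimal up to a constant (Theorem 2).
- *iii)* We prove the acceleration asserted in [1, Theorem 1], for every isometry constant below one and again with no error floor (Theorem 3).

All references to [1] are to the arXiv version of March 2022.

## 2 Results

### 2.1 Setup

Let $\rho^\star=U^\star U^{\star\dagger}$ have rank $r$, with $U^\star\in\mathbb C^{d\times r}$ and nonzero eigenvalues $\sigma_1\ge\dots\ge\sigma_r$. The data are $y=\mathcal A(\rho^\star)$, where $\mathcal A(X)_j=\operatorname{Tr}(A_jX)$ for Hermitian matrices $A_j$. The adjoint map is $\mathcal A^\dagger(e)=\sum_je_jA_j$, and the objective is $f(\rho)=\frac12\|\mathcal A(\rho)-y\|^2$.

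We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\langle X,Y\rangle=\operatorname{Re}\operatorname{Tr}(X^\dagger Y)$.

**Definition 1 (RIP [2]).** The map $\mathcal A$ has the restricted isometry property with constant $\delta=\delta_{2r}\in(0,1)$ if every Hermitian $X$ of rank at most $2r$ satisfies
$$(1-\delta)\|X\|^2\le\|\mathcal A(X)\|^2\le(1+\delta)\|X\|^2 .$$

This property is assumed throughout. Put
$$a=(1-\delta)\sigma_r,\qquad b=(1+\delta)\sigma_1,\qquad \kappa=\frac{1+\delta}{1-\delta},\qquad \tau=\frac{\sigma_1}{\sigma_r},$$
so that $b/a=\kappa\tau$. The matrices $U^\star R$ with $R$ unitary are the *optimal factors*, and the error of $U$ is
$$D(U)=\min_{R\text{ unitary}}\|U-U^\star R\| .$$
As the distance to a set, $D$ is $1$-Lipschitz.

### 2.2 `MiFGD` and main results

With step size $\eta$ and momentum $\mu$, the iteration is
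$$Z_i=U_i+\mu(U_i-U_{i-1}),\qquad U_{i+1}=Z_i-\eta\,\mathcal A^\dagger\big(\mathcal A(Z_iZ_i^\dagger)-y\big)Z_i\qquad(i\ge0).\tag{1}$$
The case $\mu=0$ is factored gradient descent (FGD).

**Theorem 1 (`MiFGD` convergence, informal).** *For any $\delta<1$, a good initial point and a suitable step size, `MiFGD` converges linearly to $\rho^\star$ itself, for every momentum between zero and Nesterov's value. Every positive momentum in this range improves the guaranteed contraction factor over that for $\mu=0$. At Nesterov's value, $O(\sqrt{\kappa\tau}\,\log(1/\epsilon))$ iterations reduce the objective by a factor $\epsilon$.*

The formal statements are in Section 4, and the proofs are in Sections 5–7.

## 3 Discussion

Two elementary facts replace the bookkeeping of unitary matrices. For the small momentum of [1], it is enough that $D$ is Lipschitz. The extrapolation then costs $\mu\|U_i-U_{i-1}\|$, which decays along with the error.

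For large momentum, we expand $\|Z_i-V\|^2$, where $V$ is the optimal factor nearest to $U_i$. The term $\|U_{i-1}-V\|^2$ appears with a *negative* coefficient. It can therefore be replaced by $D(U_{i-1})^2$ at no cost.

As in [1], the guarantees are local and concern noiseless data.

### 3.1 Related work

*Factored gradient descent.* Local linear convergence without momentum is proved in [3, 4]. Lemma 2 below is a local form of [3, Lemma 5.4]. The expansion (12) is also standard; compare [5, Section 2]. We prove both here.

*Momentum in the factored space.* The analysis of [1] descends from that of Ajayi et al. [6]. They ask whether the $O(\mu)$ term is necessary and whether a square-root dependence on the condition number is attainable. Theorems 2 and 3 show that the term is unnecessary and that the dependence is attained. Li and Lin [5] and Zhou, Cao and Gu [7] obtain accelerated rates for modified algorithms that constrain the factor.

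*Acceleration with many minimizers.* Aujol et al. [8] treat convex objectives with quadratic growth. Gupta and Wojtowytsch [9] allow mild negative curvature, but in discrete time they assume that the projection onto the minimizers is affine. Parts (ii) and (iii) of our Lemma 1 play the role of their hypotheses.

The closest general results are from 2026. Feng and Yuan [10] prove the optimal asymptotic rate for $C^2$ functions under a local Polyak–Łojasiewicz inequality. They combine a Lyapunov argument with a spectral analysis in tangent and normal directions. Their asymptotic rate is sharper than ours, but their neighborhood and prefactor are not explicit. Tyurin et al. [11, Table 50] report local acceleration near a curved set of minimizers under strong aiming and weak convexity; we know that result only from its summary.

We therefore claim no priority for the principle of local acceleration. Applying these general theorems to (1) still requires checking their hypotheses. What we add is a brief, complete argument for `MiFGD` that is valid on the whole initial region of [1].

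*Inertial estimates.* The largest momentum in Theorem 3 is Nesterov's [12]. For a fixed minimizer, the identity behind (9) is classical; see [13] and [14, Proposition 4.2]. Lemma 1(iii) is the usual inequality for potential plus kinetic energy, as in [15].

## 4 Methods

**The algorithm and the printed claim.** Algorithm 1 of [1] runs (1) from $Z_0=U_0$, which corresponds to $U_{-1}=U_0$. Its step size is
$$\eta=\frac1{4\big((1+\delta)\|Z_0Z_0^\dagger\|_2+\|\mathcal A^\dagger(\mathcal A(Z_0Z_0^\dagger)-y)\|_2\big)}.\tag{2}$$
Apart from the step size, the hypotheses of [1, Theorem 2] are
$$\delta\le\frac1{10},\qquad D(U_0),\,D(U_{-1})\le\beta_0:=\frac{\sqrt{\sigma_r}}{10^3\sqrt{\kappa\tau}},\qquad \mu=\frac{\varepsilon}{2000\,r\tau\sqrt\kappa},\quad 0<\varepsilon\le1.\tag{H}$$
Write $q=1-\kappa^{-1/2}$ and $\xi=\sqrt{1-\frac25\eta a}$. In place of (2), that theorem takes
$$\Big[1-\Big(\frac q{1+\sqrt2}\Big)^4\Big]\frac5{2a}\le\eta\le\frac5{2a},\tag{3}$$
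and it concludes that
$$D(U_{J+1})\le q^{J+1}\sqrt{D(U_0)^2+D(U_{-1})^2}+\xi\mu r\sqrt{\sigma_1}\;\frac{1-q^{J+1}}q .\tag{4}$$

**Proposition 1 (A correction is necessary).** *For each $\delta\in(0,\frac1{10}]$ there is a one-qubit pure-state instance with the following properties, where $U_{-1}=U_0$.*

*(a) Suppose that $\eta$ satisfies (3) and $\varepsilon\in(0,1]$, or that $0<\eta\le\frac5{2a}$ and $\varepsilon\le\delta/4$. Then (4) fails at $J=0$ for some $U_0$ allowed by (H).*

*(b) For no $\eta>0$ is there a constant $C$ such that $D(U_J)\le C\big(q^JD(U_0)+\mu\big)$ for all $J$ and all $U_0,\varepsilon$ allowed by (H).*

The proof in [1] derives its one-step estimate for the step size (2), about $1/(4b)$. It then applies that estimate in the range (3), which is roughly $10\kappa\tau$ times larger. It also replaces the norm of a non-normal matrix by its largest eigenvalue. We return to the step size (2).

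**Theorem 2 (Corrected convergence theorem).** *Assume (H), and let $\frac1{5b}\le\eta\le\frac1{3b}$. The step size (2) lies in this interval. For all $J\ge0$,*
$$D(U_J)\le\xi^J\big(D(U_0)+\mu\|U_0-U_{-1}\|\big).\tag{5}$$
*Moreover, (4) holds as printed whenever $\varepsilon\ge3\delta$, and in particular for all $\varepsilon\in[0.3,1]$.*

With the initialization of the algorithm, (5) reads $D(U_J)\le\xi^JD(U_0)$. By Proposition 1(a), the condition $\varepsilon\ge3\delta$ is optimal up to a constant. In that range (4) holds simply because its second term is large, so (5) is the informative bound.

A square-root rate needs more momentum than (H) allows. Define
$$\theta=\sqrt{\tfrac34\eta a},\qquad \beta=\tfrac1{10}\sqrt{\sigma_r/\kappa}.$$
Note that $\theta\le\frac12$ when $\eta\le\frac1{3b}$.

**Theorem 3 (Accelerated convergence rate).** *Let $\delta<1$, $0<\eta\le\frac1{3b}$ and $0\le\mu\le\frac{1-\theta}{1+\theta}$. Suppose that $U_{-1}=U_0$ and $D(U_0)\le\theta\beta/2$. Let $\lambda$ be the larger root of*
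$$\chi(z)=z^2-(1-\theta^2)\big((1+\mu)z-\mu\big).$$
*Then, for all $J\ge0$,*
$$f(U_JU_J^\dagger)\le2\lambda^Jf(U_0U_0^\dagger),\qquad D(U_J)\le\theta^{-1}\lambda^{J/2}D(U_0).\tag{6}$$
*Here $\lambda=1-\theta^2$ if $\mu=0$, $\lambda<1-\theta^2$ if $\mu>0$, and $\lambda=1-\theta$ if $\mu=\frac{1-\theta}{1+\theta}$.*

If $\delta\le\frac1{10}$ and $\eta\ge\frac1{5b}$, then $\theta\ge\frac1{3\sqrt\tau}$ and so $\theta\beta/2\ge\beta_0$. Theorem 3 thus covers the initial radius of [1] and the step size (2). For $\eta=\frac1{3b}$, momentum improves the factor $\lambda$
$$\text{from}\quad 1-\frac1{4\kappa\tau}\quad\text{to}\quad 1-\frac1{2\sqrt{\kappa\tau}} .$$

FGD cannot match this dependence on $\tau$ with any constant step size. For an isometric $\mathcal A$ and diagonal factors, it acts on the $j$th diagonal entry by $u\mapsto u-\eta(u^2-\sigma_j)u$. The derivative at the solution is $1-2\eta\sigma_j$, which has modulus at least $\frac{\tau-1}{\tau+1}$ for $j=1$ or $j=r$.

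## 5 Detailed proofs of Theorems 2 and 3

Put $F(U)=\eta f(UU^\dagger)$ and $Z^+=Z-\eta\mathcal A^\dagger(\mathcal A(ZZ^\dagger)-y)Z$, so that $U_{i+1}=Z_i^+$. The next lemma is proved in Section 6.

**Lemma 1 (One gradient step).** *If $0<\eta\le\frac1{3b}$ and $D(Z)\le\beta$, then*

*(i) $\theta^2D(Z)^2\le F(Z)\le\frac34D(Z)^2$ and $\|Z^+-Z\|\le D(Z)$;*

*(ii) $F(Z^+)+D(Z^+)^2\le(1-\theta^2)D(Z)^2$;*

*(iii) $F(Z^+)+\|Z^+-U\|^2\le F(U)+(1+\theta)\|Z-U\|^2$ for every $U\in\mathbb C^{d\times r}$.*

Write $x_i=D(U_i)$, $p_i=\|U_i-U_{i-1}\|$ and $F_i=F(U_i)$. Since $D$ is $1$-Lipschitz, $D(Z_i)\le x_i+\mu p_i$.

### 5.1 Proof of Theorem 2

The definitions, together with $1-\delta\le\kappa^{-1/2}\le(1+\delta)^{-1}$, give
$$\mu r\sqrt{\sigma_1}=\frac{\varepsilon\beta_0}2,\qquad q\le\delta,\qquad \frac{1-\delta}\delta\le\frac{1-q}q\le\frac1\delta.\tag{7}$$
Let $z_i=x_i+\mu p_i$. Since $p_0\le2(\sqrt{r\sigma_1}+\beta_0)\le2.2\,r\sqrt{\sigma_1}$, we have $z_0\le(1+1.1\varepsilon)\beta_0\le\beta$.

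*Contraction.* Suppose $z_i\le\beta$. Parts (ii) and (i) of Lemma 1 give
$$x_{i+1}\le\sqrt{1-\theta^2}\,z_i,\qquad p_{i+1}\le D(Z_i)+\mu p_i\le2z_i .$$
Hence
$$z_{i+1}\le\big(\sqrt{1-\theta^2}+2\mu\big)z_i\le\sqrt{1-\tfrac34\eta a+8\mu}\;z_i\le\xi z_i,$$
because $\mu\le\frac1{1000\kappa\tau}\le\frac{\eta a}{200}$. Induction proves (5).

*The step size (2).* As $D(Z_0)\le3\beta_0$, the term $(1+\delta)\|Z_0\|_2^2$ lies in $[0.99b,1.01b]$. The other term in (2) is at most $0.21b$, by Lemma 2 below. Thus $3b\le1/\eta\le5b$.

*The printed bound.* If $\varepsilon\ge3\delta$, then $1+1.1\varepsilon\le(\frac13+0.11)\frac\varepsilon\delta\le\frac{\varepsilon(1-\delta)}{2\delta}$. By (7), $x_{J+1}\le\xi z_0$ is then at most the second term of (4). ∎

### 5.2 Proof of Theorem 3

*The roots.* We have $\chi(0)\ge0$ and
$$\chi(1-\theta)=\theta(1-\theta)\big((1+\theta)\mu-(1-\theta)\big)\le0,\qquad \chi(1-\theta^2)=\mu\theta^2(1-\theta^2)\ge0 .$$
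So $\chi$ has real roots $0\le\nu\le1-\theta\le\lambda\le1-\theta^2$, and the last inequality is strict exactly when $\mu>0$. For $\mu=\frac{1-\theta}{1+\theta}$ we get $\chi(z)=(z-1+\theta)^2$.

*The potential.* Define
$$\Psi_i=F_i+\lambda p_i^2+(1-\lambda)(x_i^2-\nu x_{i-1}^2).$$
From $\nu\le\lambda$ and $x_{i-1}\le x_i+p_i$ we obtain
$$\Psi_i\ge F_i+\big(\lambda p_i-(1-\lambda)x_i\big)^2.\tag{8}$$
Since $(1-\lambda)(1-\nu)=\chi(1)=\theta^2$, Lemma 1(i) gives $\Psi_0=F_0+\theta^2x_0^2\le\min\{2F_0,\,x_0^2\}$.

*Contraction.* Let $V$ be an optimal factor nearest to $U_i$. Then
$$\begin{aligned}D(Z_i)^2\le\|Z_i-V\|^2&=(1+\mu)x_i^2-\mu\|U_{i-1}-V\|^2+\mu(1+\mu)p_i^2\\&\le(1+\mu)x_i^2-\mu x_{i-1}^2+\mu(1+\mu)p_i^2 .\end{aligned}\tag{9}$$
Suppose $D(Z_i)\le\beta$. Insert (9) into Lemma 1(ii), using $(1-\theta^2)(1+\mu)=\lambda+\nu\le2\lambda$ and $(1-\theta^2)\mu=\lambda\nu$. Also apply Lemma 1(iii) with $U=U_i$. The two results are
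$$\begin{aligned}F_{i+1}+x_{i+1}^2-\nu x_i^2&\le\lambda(x_i^2-\nu x_{i-1}^2)+2\lambda\mu p_i^2,\\ F_{i+1}+p_{i+1}^2&\le F_i+(1+\theta)\mu^2p_i^2 .\end{aligned}$$
Add them with weights $1-\lambda$ and $\lambda$. This gives $\Psi_{i+1}\le\lambda\Psi_i$, because
$$2(1-\lambda)\mu+(1+\theta)\mu^2\le2\theta\mu+(1-\theta)\mu\le1-\theta\le\lambda .$$

*Induction.* Assume $x_i\le\beta$ and $\Psi_i\le\lambda^i\Psi_0$, as holds for $i=0$. Then $\Psi_i\le x_0^2$. By (8) and Lemma 1(i),
$$\theta x_i\le x_0,\qquad \mu p_i\le\lambda p_i\le x_0+\theta x_i\le2x_0\le x_0/\theta .$$
So $D(Z_i)\le2x_0/\theta\le\beta$. The contraction step gives $\Psi_{i+1}\le\lambda^{i+1}\Psi_0$, and Lemma 1(ii) gives $x_{i+1}\le\beta$.

Therefore $\theta^2x_J^2\le F_J\le\lambda^J\min\{2F_0,\,x_0^2\}$ for all $J$, which is (6). ∎

## 6 Supporting lemmata

Fix $Z$ with $x:=D(Z)\le\beta$, so that
$$x\le\tfrac1{10}\sqrt{\sigma_r},\qquad \sqrt{1+\delta}\,x\le\tfrac1{10}\sqrt a.\tag{10}$$
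Let $V$ be an optimal factor nearest to $Z$. Put $\Delta=Z-V$ and $e=\mathcal A(ZZ^\dagger)-y$. We use the identity
$$XX^\dagger-YY^\dagger=M(X-Y)^\dagger+(X-Y)M^\dagger,\qquad M=\tfrac12(X+Y).\tag{11}$$

**Lemma 2 (The residual).** *We have*
$$\tfrac43\sqrt a\,x\le\|e\|\le2.1\sqrt b\,x,\qquad \|\mathcal A^\dagger(e)\|_2\le\sqrt{1+\delta}\,\|e\|\le0.21\sqrt{ab}.$$

*Proof.* For skew-Hermitian $K$, the function $t\mapsto\langle V\exp(tK),Z\rangle$ is maximal at $t=0$. Differentiating shows that $V^\dagger Z$ is Hermitian. With $M=\frac12(Z+V)$, it follows that $M^\dagger\Delta=\frac12(Z^\dagger Z-V^\dagger V)$ is Hermitian too. By (11),
$$\|ZZ^\dagger-\rho^\star\|^2=2\|M\Delta^\dagger\|^2+2\operatorname{Tr}\big((M^\dagger\Delta)^2\big)=2\|M\Delta^\dagger\|^2+2\|M^\dagger\Delta\|^2 .$$
By (10), the singular values of $M=V+\Delta/2$ lie in $[0.95\sqrt{\sigma_r},\,1.05\sqrt{\sigma_1}]$. The displayed quantity therefore lies between $2(0.95)^2\sigma_rx^2$ and $4(1.05)^2\sigma_1x^2$. The RIP now gives the bounds on $\|e\|$.

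The matrix $\mathcal A^\dagger(e)$ is Hermitian, and every unit vector $v$ satisfies
$$|v^\dagger\mathcal A^\dagger(e)v|=|\langle e,\mathcal A(vv^\dagger)\rangle|\le\sqrt{1+\delta}\,\|e\|.$$
The last inequality of the lemma follows from (10). ∎

*Proof of Lemma 1.* Let $B=\eta\mathcal A^\dagger(e)$, $\gamma=\|B\|_2$ and $S=BZ=Z-Z^+$. Lemma 2, (10) and $\eta b\le\frac13$ give
$$\tfrac89\eta a\,x^2\le F(Z)\le\tfrac34x^2,\qquad \gamma\le0.21\,\eta\sqrt{ab}\le0.14\,\theta\le0.07,$$
$$\gamma x^2\le\tfrac1{10}\eta\|e\|\sqrt a\,x\le\tfrac3{40}\eta\|e\|^2=\tfrac3{20}F(Z).$$
For any $X=Z+H$, expanding the square in $F$ gives the exact identity
$$F(X)=F(Z)+2\langle S,H\rangle+\langle BH,H\rangle+\tfrac\eta2\|\mathcal A(XX^\dagger-ZZ^\dagger)\|^2,\tag{12}$$
in which $|\langle BH,H\rangle|\le\gamma\|H\|^2$. The three parts of the lemma are three choices of $X$.

*(i) Take $X=Z^+$.* The midpoint of $Z$ and $Z^+$ is $(I-B/2)Z$, of spectral norm at most $1.035\cdot1.1\sqrt{\sigma_1}\le1.14\sqrt{\sigma_1}$. By (11) and the RIP, the last term of (12) is at most $2(1.14)^2\eta b\|S\|^2\le0.87\|S\|^2$. As $-2+0.07+0.87\le-1$, we get
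$$F(Z^+)+\|S\|^2\le F(Z).\tag{13}$$
With the bounds on $F(Z)$ above, this proves (i).

*(ii) Take $X=V$.* The left side of (12) vanishes and the last term equals $F(Z)$. Hence $2\langle S,\Delta\rangle\ge2F(Z)-\gamma x^2\ge\frac{37}{20}F(Z)$. By (13),
$$F(Z^+)+\|Z^+-V\|^2\le F(Z)+x^2-2\langle S,\Delta\rangle\le x^2-\tfrac{17}{20}F(Z)\le(1-\theta^2)x^2,$$
since $\frac{17}{20}\cdot\frac89\ge\frac34$. Finally, $D(Z^+)\le\|Z^+-V\|$.

*(iii) Take $X=U$.* Use (13), and then (12) with its nonnegative last term dropped:
$$F(Z^+)+\|Z^+-U\|^2\le F(Z)+2\langle S,U-Z\rangle+\|U-Z\|^2\le F(U)+(1+\gamma)\|U-Z\|^2 .$$
Since $\gamma\le\theta$, this proves (iii). ∎

## 7 Proof of Proposition 1

Let $d=2$, $r=1$ and $U^\star=(1,0)^\top$. Take as sensing matrices the identity and the three Pauli matrices, each multiplied by $\sqrt{(1-\delta)/2}$. Then $\mathcal A^\dagger\mathcal A$ is $1-\delta$ times the identity, so the RIP holds with constant $\delta$. With $t=\eta a$, a gradient step is
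$$Z^+=Z-t(ZZ^\dagger-\rho^\star)Z .$$

*(a)* In both cases $t\le\frac52$. Also $\xi\varepsilon\le\delta/4$ in both cases, since (3) forces $\xi\le q^2/(1+\sqrt2)^2$. If $D(U_0)=\beta_0$, then by (7) the right side of (4) at $J=0$ is at most
$$\Big(\sqrt2\,\delta+\frac{\xi\varepsilon}{2\delta}\Big)\beta_0<0.27\,\beta_0 .$$

If $t\ge\frac23$, take $U_0=(1+\beta_0,0)^\top$. Then
$$D(U_1)=\big(t(1+\beta_0)(2+\beta_0)-1\big)\beta_0\ge\beta_0/3 .$$
In the range (3), the error is in fact multiplied by about four.

If $t<\frac23$, take $U_0=(1,\beta_0)^\top$. The second coordinate of $U_1$ gives
$$D(U_1)\ge\big(1-t(1+\beta_0^2)\big)\beta_0\ge0.33\,\beta_0 .$$
Either way, (4) fails.

*(b)* Suppose that $C$ exists. Letting $\varepsilon\to0$ with $J$ fixed shows that the iteration with $\mu=0$ satisfies $D(U_J)\le Cq^JD(U_0)$. On real vectors near $U^\star$ we have $D(U)=\|U-U^\star\|$, and the Jacobian of $Z\mapsto Z^+$ at $U^\star$ is $\operatorname{diag}(1-2t,\,1-t)$. One of these two entries has modulus at least $\frac13$. Letting $U_0\to U^\star$ along the corresponding axis gives $3^{-J}\le Cq^J$ for every $J$. This contradicts $q\le\frac1{10}$. ∎
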